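# Stochastic Games with Flexible Information Acquisition: Sharp Local Conditions for Pipelined Perfect Markov Bayesian Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite discounted stochastic games in which, every period, each agent privately chooses a costly signaling rule about a hidden state and then acts on the type she receives. Zhang and Zhu proposed local admissibility as a necessary and sufficient condition for a stationary pipelined perfect Markov Bayesian equilibrium (PPME) of these games. We show that it is neither, and we find sharp conditions that replace it. Our conditions of order $r$ exclude one-period gains from changing the signaling rule together with the actions of at most $r$ types. Suppose that an agent may choose any rule with $k$ types, has $m$ actions, and faces $\ell$ states, where $k,m,\ell\ge2$. With state-action costs, the least order that characterizes PPME in all such games is $\max\{1,\min\{k,m-k,2(\ell-k)+1\}\}$. With any smooth, strictly convex posterior-separable cost, including mutual information, it is $1$ if $k\ge\ell$ and $\max\{1,\min\{k,m-k\}\}$ otherwise. Order $\min\{k,\ell,m-1\}$ suffices for every continuous convex posterior-separable cost and is needed for one of them. No constraint qualification is assumed. For state-action costs, the least order $r$ also constrains every characterization that is linear in payoffs and multipliers: for some profiles it needs $2^{\Omega(r/\log r)}$ inequalities.

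## I. Introduction

Autonomous agents in a networked system often decide what to observe before they decide what to do. A vehicle configures a traffic feed and then picks a route. A grid operator sets alarm levels and then picks a response. The feed or alarm usually has only a few possible readings, so the agent must also decide which actions deserve a reading of their own. The two decisions are coupled. A new reading is worthless unless the agent acts on it, and a new action may be worthless unless some reading announces it.

Zhang and Zhu [1] model this situation as a stochastic game with interactive information acquisition and introduce the *pipelined perfect Markov Bayesian equilibrium* (PPME). Building on nonlinear programming formulations of stochastic games [2], [3], they derive first-order conditions called *local admissibility*. Their main result [1, Theorem 2] states that these conditions characterize PPME under a linear independence hypothesis.

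Exact conditions are known when the number of signals is not a constraint. They follow from concavification [4] and have been developed for rational inattention, both in static problems [5], [6] and in dynamic ones [7], [8]; see [9] for games. A limit on the number of signals destroys concavity and is a known source of computational hardness [10]. A similar gap between first-order points and equilibria occurs in games of imperfect recall [11].

When information is free, choosing the actions to be announced is a facility location problem [12]. Exchange neighborhoods for that problem have been studied mainly for their approximation ratios [13]. The question of which neighborhoods make every local optimum global goes back to [14], and hierarchies of exchange conditions are used in sparse optimization [15].

In this work, we determine how much local checking a PPME requires. We first show that [1, Theorem 2] fails in both directions in examples that satisfy its hypothesis. We then define local admissibility *of order* $r$, a system of multiplier conditions in which the actions of $r$ types may change along with the signaling rule. For agents who may choose any signaling rule on their type space, we obtain the following.

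- We find the least order that characterizes PPME for state-action costs, for every smooth strictly convex posterior-separable cost, and for the worst convex one. The formulas cover all numbers of states, actions and types that are at least two. Sufficiency holds for any number of agents and any discount factor.
- For every smooth cost and at least two types, order one is enough exactly when there are at least as many types as states, or at most one more action than types.
- For state-action costs, we give an error bound. We also show that every linear system characterizing PPME must, for some profiles, have size nearly exponential in the least order.

To our knowledge the formulas for the least order are new, even for a single agent. The one-period deviation principle and the duality that we use are standard.

Section II sets up the game. Section III gives the characterizations, and Section IV bounds the size of linear ones. Proofs are collected in the Appendix.

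## II. Problem Formulation and Equilibrium

### A. Base Game Model

We use the base game of [1]. It has agents $N=\{1,\dots,n\}$, a finite state set $S$, finite action sets $A_i$, payoffs $R_i:S\times A\to\mathbb R$ with $A=\prod_iA_i$, and a discount factor $\delta\in(0,1)$. The public *history* $h\in H=S\times A$ records the state and the actions of the preceding period. The current state is drawn from $T(\cdot|h)$ and stays hidden until the period ends.

### B. Interactive Information Acquisition

Agent $i$ has a finite type space $\Theta_i$ and a *menu* of signaling rules $\tau_i:S\to\Delta(\Theta_i)$. We write
$$\ell=|S|,\qquad m_i=|A_i|,\qquad k_i=|\Theta_i|.$$
At history $h$, each agent privately picks a rule from her menu. Types are drawn independently given the state. Each agent then sees her own type and acts.

A *state-action cost* $C_i(s,a_i)$, which is the cost used for the characterization in [1], is absorbed into $R_i$. We allow a further cost $c_i(h,\tau_i)$. For a *finite menu*, $c_i$ is arbitrary.

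Our main case is the *full menu* of all rules $S\to\Delta(\Theta_i)$. This is the set over which the alignment problems of [1] optimize. Put $p=T(\cdot|h)$ and $x_\theta(s)=p(s)\tau_i(\theta|s)$. With the full menu, the cost is assumed to be *posterior-separable*:
$$c_i(h,\tau_i)=\sum_{\theta\in\Theta_i}\varphi_i(x_\theta)-\varphi_i(p).\tag{1}$$
The *potential* $\varphi_i:\mathbb R^S_+\to\mathbb R$ is continuous, convex and positively homogeneous of degree one. Hence the cost is bounded and nonnegative, and it vanishes for rules that do not depend on the state.

A potential is *smooth* if $\partial\varphi(x)/\partial x(s)$ exists whenever $x(s)>0$. It is *strictly convex* if its restriction to $\Delta(S)$ is. With $|x|=\sum_sx(s)$, there are three main examples.

- The potential $\varphi=0$ leaves only state-action costs. It is smooth.
- The potential $\varphi(x)=\kappa\sum_sx(s)\log(x(s)/|x|)$, with $\kappa>0$, gives the mutual information cost. It is smooth and strictly convex.
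- The *norm potential* is $\varphi(x)=\|x-|x|\bar p\|_2$, where $\bar p$ is uniform on $S$. It has a kink at $\bar p$.

### C. Value Functions

A stationary strategy $\sigma_i=(\tau_i,\pi_i)$ specifies a rule $\tau_i(\cdot|\cdot,h)$ and a policy $\pi_i(\cdot|\theta,h)\in\Delta(A_i)$ at each history. Let $J_i(h|\sigma)$ be agent $i$'s expected discounted payoff, net of costs, under the profile $\sigma$. We abbreviate it to $J_i(h)$. The value of action $a_i$ in state $s$ is
$$q_{i,a_i}(s|h)=\sum_{a_{-i}}\big(R_i(s,a)+\delta J_i(s,a)\big)\prod_{j\ne i}\sum_{\theta_j}\tau_j(\theta_j|s,h)\,\pi_j(a_j|\theta_j,h).\tag{2}$$
Using $(\tau',\pi')$ for one period and then returning to $\sigma_i$ yields
$$U_i(\tau',\pi'|h)=\sum_{s,\theta,a_i}T(s|h)\,\tau'(\theta|s)\,\pi'(a_i|\theta)\,q_{i,a_i}(s|h)-c_i(h,\tau').\tag{3}$$
The function $J_i$ is the unique solution of the linear system $J_i(h)=U_i(\sigma_i(h)|h)$, $h\in H$.

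### D. Pipelined Perfect Markov Bayesian Equilibrium

**Definition 1 (PPME).** A stationary profile $\sigma$ is a *PPME* if $J_i(h|\sigma)\ge J_i(h|\sigma_i',\sigma_{-i})$ for all $i$, all $h$, and all stationary $\sigma_i'$.

This is [1, Definition 1], with its restriction on deviations read as requiring the deviator to act optimally on her new information. A best deviation always does so. If the restriction is also imposed on the other agents, fewer deviations are allowed and our sufficient conditions remain sufficient. The two readings agree for one agent, which is the setting of all our counterexamples.

**Lemma 1.** *Let $\epsilon_i=\max_h[\max U_i(\cdot|h)-J_i(h)]$. The largest gain that agent $i$ can obtain by deviating, over all histories, lies between $\epsilon_i$ and $\epsilon_i/(1-\delta)$. In particular, $\sigma$ is a PPME if and only if $\epsilon_i=0$ for all $i$.*

This is the usual one-period deviation principle [16]. A proof is in Appendix A.

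## III. Equilibrium Characterizations

When $i$ and $h$ are fixed, we drop them from the notation. States with $p(s)=0$ play no role, so vectors are indexed by the support $S_h$ of $p$.

### A. Global Fixed-Point Alignment

Consider the full menu. For a nonempty set $B$ of the agent's actions, define
$$W(B)=\varphi(p)+\max\Big\{\sum_{a\in B}\big(\langle q_a,x_a\rangle-\varphi(x_a)\big):\ x_a\ge0,\ \sum_{a\in B}x_a=p\Big\}.\tag{4}$$
The function $W$ is monotone in $B$. Call $B$ a *codebook* if $|B|\le k$, and let $W^*$ be the largest value of a codebook. Put
$$\varphi^*(v)=\max_{\mu\in\Delta(S_h)}\big[\langle v,\mu\rangle-\varphi(\mu)\big].$$
A vector $u$ is a *multiplier for $B$* if $\varphi^*(q_a-u)\le0$ for all $a\in B$. For $\varphi=0$ this condition reads $u\ge q_a$. For mutual information it reads $\sum_s e^{(q_a(s)-u(s))/\kappa}\le1$.

**Lemma 2.**

(a) *For a pure policy $\alpha:\Theta_i\to A_i$, we have $\max_{\tau'}U(\tau',\alpha)=W(\alpha(\Theta_i))$. Hence $\max U=W^*$.*

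(b) *$W(B)$ is the minimum of $\varphi(p)+\langle u,p\rangle$ over the multipliers $u$ for $B$.*

(c) *If $u$ is optimal in (b) and $(x_a)$ is optimal in (4), then $\langle q_a-u,x_a\rangle=\varphi(x_a)$ for all $a\in B$.*

(d) *Some $B_0\subseteq B$ has $W(B_0)=W(B)$ and an optimal family $(x_a)_{a\in B_0}$ that is linearly independent.*

Two cases are now routine.

**Proposition 1.**

(a) *With finite menus, $\sigma$ is a PPME if and only if, for all $i$, all $h$, and every rule $\tau'$ in agent $i$'s menu,*
$$J_i(h)\ge\sum_\theta\max_{a}\sum_sp(s)\,\tau'(\theta|s)\,q_a(s)-c_i(h,\tau').$$

(b) *With full menus and $k_i\ge\min\{\ell,m_i\}$ for all $i$, $\sigma$ is a PPME if and only if, for all $i$ and $h$, some multiplier $u$ for $A_i$ satisfies $\varphi_i(p)+\langle u,p\rangle\le J_i(h)$.*

Both statements are proved in Appendix B. Part (b) is the supporting hyperplane condition of [4], [6], applied at each history. It does not extend to scarce types, where agents must choose among codebooks.

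### B. Local Fixed-Point Alignment

We begin with the conditions of [1, Definition 2], specialized to one agent. They involve $\lambda(\theta)=J(h)-V(h,\theta)$, where $V(h,\theta)$ is the value after type $\theta$ is received. The gradients of these functions in $(J,V)$ are $(1,-e_\theta)$, so the linear independence hypothesis of [1, Theorem 2] holds.

Stationarity forces the multiplier of the constraint $\lambda(\theta)\ge0$ to equal $\tau(\theta|s)$. Complementarity then gives
$$\tau(\theta|s)\,\lambda(\theta)=0\quad\text{for all }s,\theta.\tag{5}$$
Conversely, suppose that $\lambda\equiv0$ and that every action has value $V(h,\theta)$ at type $\theta$. Then all the conditions hold, with the remaining multipliers set to zero.

**Example 1.** Take one agent with $S=A=\Theta=\{0,1\}$, independent uniform states, and no costs. Let the menu contain the revealing rule $\theta=s$ and the noise rule $\tau\equiv1/2$. Use the policy $a=\theta$.

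- *Necessity fails.* Let $R(s,a)=(1+s)\mathbf 1\{a=s\}$. The revealing rule earns the largest payoff in each state, so the profile is a PPME. But $V(h,1)-V(h,0)=1$, which contradicts (5).
- *Sufficiency fails.* Let $R(s,a)=\mathbf 1\{a=s\}$ and use the noise rule. Every type and every action has value $J$, so the profile is locally admissible in the sense of [1]. Switching to the revealing rule doubles the payoff.

We now give the replacement. For the rest of the paper, menus are full and costs have the form (1). For each $i$ and $h$, fix any *base policy* $\alpha:\Theta_i\to A_i$ with $\pi_i(\alpha(\theta)|\theta,h)>0$ for all $\theta$. The results hold for every such choice.

**Definition 2 (Local Admissibility of Order $r$).** Let $r=(r_i)_{i\in N}$ be nonnegative integers. A stationary profile is *locally admissible of order $r$* if the following hold for all $i$ and $h$.

- **(LA1)** If $\pi_i(a|\theta,h)>0$, then $\langle q_a-q_b,x_\theta\rangle\ge0$ for all $b\in A_i$.
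- **(LA2)** For each pure policy $\alpha'$ that differs from $\alpha$ at no more than $r_i$ types, some multiplier $u$ for $\alpha'(\Theta_i)$ satisfies $\varphi_i(p)+\langle u,p\rangle\le J_i(h)$.

For a pure policy, order zero says that each stage is optimal given the other. Higher orders allow $r_i$ types to be reassigned while the signaling rule is reoptimized. Define
$$\begin{aligned}
r_{\rm sa}(\ell,m,k)&=\max\big\{1,\ \min\{k,\ m-k,\ 2(\ell-k)+1\}\big\},\\[2pt]
r_{\rm sm}(\ell,m,k)&=\begin{cases}1,&k\ge\ell,\\ \max\{1,\min\{k,m-k\}\},&k<\ell,\end{cases}\\[2pt]
r_{\rm cv}(\ell,m,k)&=\min\{k,\ \ell,\ m-1\}.
\end{aligned}$$
For $\ell,m,k\ge2$ these satisfy $1\le r_{\rm sa}\le r_{\rm sm}\le r_{\rm cv}$.

**Theorem 1.** *Let menus be full, let costs have the form (1), and let $\ell,m_i,k_i\ge2$.*

(i) *Suppose that one of the following holds for each agent $i$:*

- *$r_i\ge r_{\rm cv}(\ell,m_i,k_i)$;*
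- *$\varphi_i$ is smooth and $r_i\ge r_{\rm sm}(\ell,m_i,k_i)$;*
- *$\varphi_i=0$ and $r_i\ge r_{\rm sa}(\ell,m_i,k_i)$.*

*Then a stationary profile is a PPME if and only if it is locally admissible of order $r$.*

(ii) *These orders cannot be lowered. Fix $\ell,m,k\ge2$, a discount factor and a potential $\varphi$, and suppose that one of the following holds:*

- *$r<r_{\rm sa}(\ell,m,k)$;*
- *$\varphi$ is strictly convex and $r<r_{\rm sm}(\ell,m,k)$;*
- *$\varphi$ is the norm potential and $r<r_{\rm cv}(\ell,m,k)$.*

*Then some one-agent game with these data has a profile that is locally admissible of order $r$ and is not a PPME.*

Part (i) is proved in Appendix C and part (ii) in Appendix D. The examples extend to any number of agents by adding agents who have zero payoffs, affect nothing, and acquire no information.

Since $r_{\rm sa}=1$, $r_{\rm sm}=1$ and $k\ge\min\{\ell,m-1\}$ are equivalent, all smooth costs share one threshold.

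**Corollary 1.** *Fix $\ell,m,k\ge2$ and a smooth potential, common to all agents. Order one characterizes PPME in all full-menu games with these data if and only if $k\ge\min\{\ell,m-1\}$. Order zero never does.*

For state-action costs, the characterization is stable under errors.

**Proposition 2.** *Let $\varphi_i=0$ and $r_i\ge r_{\rm sa}(\ell,m_i,k_i)$. Suppose that agent $i$ satisfies (LA1) at every history, and satisfies (LA2) with $J_i(h)+\epsilon$ in place of $J_i(h)$, where $\epsilon\ge0$. Then no deviation gains her more than $k_i\epsilon/(1-\delta)$.*

### C. Discussion

Condition (LA2) consists of at most $(k_im_i)^{r_i}$ convex feasibility problems for each agent and history when $r_i\ge1$. Each has at most $\ell$ variables. The number of problems is therefore polynomial whenever the order is bounded.

The shape of the cost can change the order greatly. Take $k=100$ types and $m=200$ actions. With $\ell=100$ states, order one suffices for every smooth cost, while the norm potential requires order $100$. With $\ell=101$ states, the least order rises to $3$ for state-action costs and to $100$ for mutual information, at any positive price $\kappa$.

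For $\varphi=0$, Theorem 1 also determines the smallest exchange size that makes every local optimum global in the nonmetric $k$-median problem with $\ell$ clients and $m$ facilities.

For potentials outside the three sharp cases, we obtain only the bounds in Theorem 1. The theorem concerns a given profile. It does not assert that a PPME exists or give a method for finding one.

## IV. Linear Certificates under State-Action Costs

One might hope that a different choice of multipliers would give a short characterization even when $r_{\rm sa}$ is large. We show that no linear one does.

Let $\varphi_i=0$ for all $i$, and fix $T$, $\delta$ and a profile $\sigma$. A *linear certificate of size $M$* for $\sigma$ is a system of $M$ linear inequalities and any number of linear equations, in the payoffs $R$ and auxiliary variables, that is solvable exactly when $\sigma$ is a PPME under $R$. For one agent, the conditions of [1] are a linear system of polynomial size once the multipliers in (5) are substituted.

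For a graph $\mathcal G$, let $\operatorname{xc}(\mathcal G)$ be the least number of inequalities in a linear system whose solution set projects onto the convex hull of the indicator vectors of its independent sets. Göös, Jain and Watson [17, Theorem 1 and the remark after it] construct bounded-degree graphs on $\nu$ vertices with $\operatorname{xc}(\mathcal G)\ge2^{\Omega(\nu/\log\nu)}$.

**Theorem 2.** *Let menus be full, let $\varphi_i=0$, and let $\ell,m_i,k_i\ge2$.*

(i) *With $r_i=r_{\rm sa}(\ell,m_i,k_i)$, every stationary profile has a linear certificate of size at most*
$$|H|\sum_i\big[k_im_i^2+(k_i\ell+1)(k_im_i)^{r_i}\big].$$

(ii) *Let $\mathcal G$ have $\nu\ge1$ vertices and $e$ edges. Suppose that $k\ge2\nu+1$, $m-k\ge\nu+1$ and $\ell-k\ge\nu+e$. Then, for one agent with these sizes, there are $T$ and $\sigma$ for which every linear certificate has size at least $\operatorname{xc}(\mathcal G)$. Consequently, as $r=r_{\rm sa}(\ell,m,k)$ grows, some profiles require size $2^{\Omega(r/\log r)}$.*

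(iii) *For rational data given by explicit tables, deciding whether a stationary profile is a PPME is coNP-complete, already for one agent.*

The proof is in Appendix E. Part (iii) is in line with the known hardness of facility location [12]. Part (ii) needs no complexity assumption. The recent preprint [18] reports extension bounds with a linear exponent. Any such bound for bounded-degree graphs removes the logarithm through part (ii), but we do not rely on it.

## References

[1] T. Zhang and Q. Zhu, "Stochastic game with interactive information acquisition: Pipelined perfect Markov Bayesian equilibrium," arXiv:2203.09725, version of 5 October 2023.

[2] J. Filar and K. Vrieze, *Competitive Markov Decision Processes*. Springer, 1997.

[3] H. L. Prasad, L. A. Prashanth, and S. Bhatnagar, "Two-timescale algorithms for learning Nash equilibria in general-sum stochastic games," in *Proc. AAMAS*, 2015.

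[4] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[5] A. Caplin, M. Dean, and J. Leahy, "Rational inattention, optimal consideration sets, and stochastic choice," *Review of Economic Studies*, vol. 86, 2019.

[6] A. Caplin, M. Dean, and J. Leahy, "Rationally inattentive behavior: Characterizing and generalizing Shannon entropy," *Journal of Political Economy*, vol. 130, 2022.

[7] J. Steiner, C. Stewart, and F. Matějka, "Rational inattention dynamics: Inertia and delay in decision-making," *Econometrica*, vol. 85, 2017.

[8] J. Miao and H. Xing, "Dynamic discrete choice under rational inattention," *Economic Theory*, doi:10.1007/s00199-023-01512-1.

[9] T. Denti and D. Ravid, "Robust predictions in games with rational inattention," arXiv:2306.09964.

[10] S. Dughmi, D. Kempe, and R. Qiang, "Persuasion with limited communication," in *Proc. ACM EC*, 2016.

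[11] E. Tewolde et al., "Imperfect-recall games: Equilibrium concepts and their complexity," in *Proc. IJCAI*, 2024.

[12] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser, "Location of bank accounts to optimize float," *Management Science*, vol. 23, 1977.

[13] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for $k$-median and facility location problems," *SIAM Journal on Computing*, vol. 33, 2004.

[14] S. Savage, P. Weiner, and A. Bagchi, "Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient," *Journal of Computer and System Sciences*, vol. 12, 1976.

[15] H. Hazimeh and R. Mazumder, "Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms," *Operations Research*, vol. 68, 2020.

[16] D. Blackwell, "Discounted dynamic programming," *Annals of Mathematical Statistics*, vol. 36, 1965.

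[17] M. Göös, R. Jain, and T. Watson, "Extension complexity of independent set polytopes," *SIAM Journal on Computing*, vol. 47, 2018; arXiv:1604.07062.

[18] "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578, 2026.

## Appendix

### A. Proof of Lemma 1

Fix a deviation $\sigma_i'$. Let $J'$ be its value and $P'$ the transition matrix it induces on $H$. Put $g(h)=U_i(\sigma_i'(h)|h)-J_i(h)$. Then $J'-J_i=g+\delta P'(J'-J_i)$, so
$$J'-J_i=\sum_{t\ge0}(\delta P')^tg.$$
Since $g\le\epsilon_i$, the gain is at most $\epsilon_i/(1-\delta)$. If $\sigma_i'$ maximizes $U_i$ at every history, then $g\ge0$. Hence $J'-J_i\ge g$, and $\max_hg(h)=\epsilon_i$. ∎

### B. Proofs of Lemma 2 and Proposition 1

*Lemma 2(a).* The potential is subadditive, so merging types that take the same action does not raise the cost. Conversely, any family in (4) can be implemented by using one type for each action in the range of $\alpha$. Finally, $U$ is affine in the policy, and every codebook is the range of a pure policy.

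*Lemma 2(b), (c).* By homogeneity, a multiplier satisfies $\langle q_a,x\rangle-\varphi(x)\le\langle u,x\rangle$ for all $x\ge0$ and $a\in B$. Summing over $a$ gives $W(B)\le\varphi(p)+\langle u,p\rangle$.

Let $F(y)$ be the maximum in (4) with $p$ replaced by $y$. It is finite, concave and positively homogeneous on $\mathbb R_+^{S_h}$, and $p$ is an interior point. A supergradient $u$ at $p$ therefore satisfies $F(p)=\langle u,p\rangle$ and $F(y)\le\langle u,y\rangle$ for all $y\ge0$. Since $F(y)\ge\langle q_a,y\rangle-\varphi(y)$ for $a\in B$, this $u$ is a multiplier and attains the bound. Equality in the sum forces equality in each term, which is (c).

*Lemma 2(d).* Take an optimal family. By Carathéodory's theorem for cones, $p=\sum_{a\in B_0}t_ax_a$ with $t_a>0$ and $(x_a)_{a\in B_0}$ linearly independent. By (c), the family $(t_ax_a)$ has value $\varphi(p)+\langle u,p\rangle=W(B)$.

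*Proposition 1.* For (a), maximize (3) over the policy type by type and apply Lemma 1. For (b), Lemma 2(d) gives $W^*=W(A_i)$ when $k_i\ge\min\{\ell,m_i\}$. Now apply Lemmas 1 and 2(b). ∎

### C. Proofs of Theorem 1(i) and Proposition 2

Fix $i$ and $h$. The three orders are nondecreasing in $\ell$, and the assumptions on $\varphi$ survive restriction to $S_h$. We may therefore take $S_h=S$. The arguments below also apply if only one state remains.

Let $B=\alpha(\Theta_i)$, and let $\mathcal N_r(B)$ be the set of codebooks $B'$ with $|B'\setminus B|\le r$. A policy that differs from $\alpha$ at no more than $r$ types has its range in $\mathcal N_r(B)$.

Conversely, each $B'\in\mathcal N_r(B)$ is contained in the range of such a policy. To see this, keep one type for each action of $B\cap B'$, and reassign $|B'\setminus B|$ of the other $k-|B\cap B'|$ types. By Lemma 2(b) and monotonicity, (LA2) is thus equivalent to
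$$W(B')\le J\quad\text{for all }B'\in\mathcal N_r(B).\tag{6}$$

At a PPME we have $J=\max U=W^*$. Both (LA1) and (6) then hold at every order.

For the converse, (LA1) gives $J=U(\tau,\alpha)\le W(B)$. Together with (6), this shows that $W(B)=J$ and that $B$ is best in $\mathcal N_r(B)$. By Lemma 1, it remains to prove $W(B)=W^*$.

**1) Arbitrary potentials.** By Lemma 2(d), some optimal codebook has at most $\min\{k,\ell\}$ actions. At most $m-1$ of them lie outside $B$. It therefore belongs to $\mathcal N_{r_{\rm cv}}(B)$.

**2) Smooth potentials.** Take $B_0\subseteq B$ and $(x_a)_{a\in B_0}$ from Lemma 2(d), and let $u$ be an optimal multiplier for $B_0$. By Lemma 2(c), $x_a$ maximizes $\langle q_a-u,\cdot\rangle-\varphi$ over the nonnegative orthant. Each state $s$ has $x_a(s)>0$ for some $a$, and then
$$u(s)=q_a(s)-\partial\varphi(x_a)/\partial x(s).$$
So $B_0$ has exactly one optimal multiplier.

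*Case $|B_0|<k$.* For every action $b$, the set $B_0\cup\{b\}$ lies in $\mathcal N_1(B)$, so its value is $W(B_0)$. An optimal multiplier for it is then optimal for $B_0$ and must equal $u$. Thus $u$ is a multiplier for all of $A_i$, and $W^*\le W(A_i)\le W(B)$.

*Case $|B_0|=k<\ell$.* Now $|B|=k$, so every codebook has at most $\min\{k,m-k\}$ actions outside $B$. Every codebook thus lies in $\mathcal N_{r_{\rm sm}}(B)$.

*Case $|B_0|=k\ge\ell$.* Now $B_0=B$, and $(x_a)$ is a basis of $\mathbb R^S$. If $u$ is a multiplier for $A_i$, we conclude as in the first case. Otherwise there are $b\notin B$ and $\mu\in\Delta(S)$ with
$$g=\langle q_b-u,\mu\rangle-\varphi(\mu)>0.$$
Write $\mu=\sum_a\lambda_ax_a$. Some $\lambda_a$ is positive, so we may set $t=1/\max_a\lambda_a>0$. Assign $t\mu$ to $b$ and $(1-t\lambda_a)x_a$ to each $a\in B$. These vectors are nonnegative and sum to $p$, and at least one of them vanishes. By Lemma 2(c), their value is $W(B)+tg$. This gives a better codebook in $\mathcal N_1(B)$, a contradiction.

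**3) The potential $\varphi=0$.** Here $W(B)=\sum_sp(s)\max_{a\in B}q_a(s)$. With $r=r_{\rm sa}$ and $\eta\ge0$, we prove
$$W(B')\le W(B)+\eta\ \text{ on }\mathcal N_r(B)\quad\Longrightarrow\quad W^*\le W(B)+k\eta.\tag{7}$$
The case $\eta=0$ completes Theorem 1(i). Let $B^*$ be an optimal codebook and put $d=\max\{0,\ell-k\}$.

*Case $r<2d+1$.* Then $r=\max\{1,\min\{k,m-k\}\}$. If $|B|=k$, then $B^*\in\mathcal N_r(B)$. If $|B|<k$, comparing state by state gives
$$W(B^*)-W(B)\le\sum_{b\in B^*}\big[W(B\cup\{b\})-W(B)\big]\le k\eta.$$

*Case $r\ge2d+1$.* A *scheme* is a partition of $S$ into exactly $\ell-d=\min\{k,\ell\}$ nonempty cells, each labeled with an action. Labels may repeat. The value of a scheme is the expected payoff from playing the label of the true cell, and it is at most $W$ of the set of labels.

Assigning states to best actions, and splitting cells if necessary, gives two schemes. The *old* one has labels in $B$ and value $W(B)$. The *new* one has labels in $B^*$ and value $W^*$. We decompose the move between them into balanced exchanges, as is customary in the analysis of local search [13].

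Form a bipartite multigraph on the old and new cells, with one edge for each state joining its two cells. Suppose that a connected component $C$ has $\ell_C$ edges, $o_C\ge1$ old cells and $n_C\ge1$ new cells. Put
$$d_C=\ell_C-o_C\ge0,\qquad e_C=n_C-o_C.$$
Connectedness gives $\ell_C\ge o_C+n_C-1$. Therefore
$$n_C\le d_C+1,\qquad e_C\le d_C,\qquad\sum_Cd_C=d,\qquad\sum_Ce_C=0.\tag{8}$$

Call a nonempty family of components *balanced* if its numbers $e_C$ sum to zero. Partition all components into minimal balanced families. There are at most $k$ of these, since each contains an old cell.

Consider one such family, with $t$ components, and list those with $e_C>0$ first. By (8), the sums of the first $j$ numbers $e_C$, for $j=0,\dots,t-1$, are integers in $[0,d]$. They are distinct, because two equal sums would enclose a smaller balanced family. Hence $t\le d+1$. By (8) again, the family contains at most
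$$\sum_C(d_C+1)\le d+t\le2d+1$$
new cells.

Use the new cells on this family and the old cells elsewhere. Balance ensures that the result is a scheme, and its labels form a codebook in $\mathcal N_r(B)$. Its gain over the old scheme is therefore at most $\eta$. The gains of all the families add up to $W^*-W(B)$, which proves (7).

**4) Proposition 2.** The hypotheses give $J\le W(B)$, and $W(B')\le J+\epsilon$ on $\mathcal N_r(B)$. Apply (7) with $\eta=J+\epsilon-W(B)\in[0,\epsilon]$. Then
$$W^*-J\le(\epsilon-\eta)+k\eta\le k\epsilon,$$
and Lemma 1 finishes the proof. ∎

### D. Proof of Theorem 1(ii)

All examples have one agent, independent uniform states, payoffs $R(s,a)=q_a(s)$, and a profile that ignores the history. Continuation values then add the same constant to every $W(B)$, so we omit them. Let $\bar c$ be an upper bound on the cost (1).

The conditions become stronger as the order grows. It therefore suffices to let $r$ denote the relevant threshold and to refute order $r-1$.

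**1) Order zero fails for every potential.** Let $q_1=K(e_1-e_2)$ and $q_2=-q_1$, where $e_s$ is the unit vector of state $s$. Let all other actions pay zero. Use a state-independent rule and play action $1$ at every type.

Every action has expected payoff zero, and $W(\{1\})=0=J$. So the profile is locally admissible of order zero. However, $W(\{1,2\})\ge2K/\ell-\bar c>0$ for large $K$. For $\varphi=0$, this example also refutes the stage-by-stage test in [1, Lemma 1].

From now on, $r\ge2$.

**2) A tie suffices.** Suppose that exactly two codebooks $X$ and $Y$ are optimal, with $|X|=|Y|=k$ and $|Y\setminus X|=r$. Add a small $\eta>0$ to the payoff of one action $b\in Y\setminus X$ in every state.

The value $W(X)$ does not change, and no value rises by more than $\eta$. The value $W(Y)$ strictly rises, because $Y\setminus\{b\}$ was not optimal and so $b$ is used with positive probability. Hence $Y$ becomes strictly best and $X$ strictly second best.

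Given such a ranking, take a pure policy with range $X$ and a rule that is optimal for it. Since $Y\notin\mathcal N_{r-1}(X)$, condition (6) holds at order $r-1$. Since $r-1\ge1$, changing the action of one type cannot help, so (LA1) holds too. The profile is not a PPME, because $Y$ is better.

A strict ranking obtained for $\varphi=0$ carries over to any potential. Multiply the payoffs by a large $K$. The cost then changes each value by at most $\bar c$, while all gaps have been multiplied by $K$.

**3) The order $r_{\rm sa}$.** By Step 2 we may take $\varphi=0$. We specify *losses* and put $q_a(s)=-\ell\cdot\mathrm{loss}(s,a)$. Then $-W(B)$ is the sum over states of the smallest loss available in $B$.

Listed losses lie in $[0,1]$, and all others equal $2\ell$. A codebook *covers* if it has a listed loss in every state. A covering codebook is strictly better than any codebook that does not cover.

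*Padding.* A *core* instance with sizes $(\ell_0,m_0,k_0)$ can be enlarged to $(\ell,m,k)$ whenever
$$k_0\le k,\qquad\ell_0-k_0\le\ell-k,\qquad m_0-k_0\le m-k.\tag{9}$$
Add $k-k_0$ states, each with its own new action of loss zero. Give each remaining new state loss zero under every action. The remaining new actions have no other listed losses.

A covering codebook must contain the $k-k_0$ dedicated actions. It thus has at most $k_0$ core actions, and its loss is the loss of its core part.

Put $d=\lfloor r/2\rfloor$. The definition of $r=r_{\rm sa}\ge2$ gives $k\ge r$, $m-k\ge r$ and $\ell-k\ge d$. So it suffices to build a core of sizes $(r+d,2r,r)$ whose only optimal codebooks are two disjoint sets of size $r$.

*The core for $r=2$.* Take states $1,2,3$ and actions $a_1,a_3,a_{12},a_{23}$. Action $a_s$ has loss $0$ in state $s$. Action $a_{ss'}$ has loss $1/2$ in each of $s$ and $s'$. The covering codebooks are $\{a_{12},a_3\}$, $\{a_1,a_{23}\}$ and $\{a_{12},a_{23}\}$. Their losses are $1$, $1$ and $3/2$.

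*The core for $r\ge3$.* Put $f=r-d-1$, so that $1\le f\le d$. Divide the states into groups $G_0,\dots,G_f$, each of size at least two, with
$$|G_0|-1=d=\sum_{j=1}^f(|G_j|-1).$$
There are $r+d$ states. Each state has a *private* action with loss $0$ in that state. Each group $G_j$ has a *pooling* action with loss $1-1/|G_j|$ in each of its states. This makes $2r$ actions.

Take a covering codebook. Define the *saving* of a group as its size minus the number of its actions in the codebook. A group without its pooling action has saving $0$ and loss $0$. A group with its pooling action and $t$ private actions has saving $|G_j|-1-t$ and loss
$$(|G_j|-t)\Big(1-\frac1{|G_j|}\Big)=(|G_j|-1-t)+\frac t{|G_j|}.$$

The total saving is at least $d$, since the codebook has at most $r$ actions. Hence the total loss is at least $d$. Equality holds exactly when no pooled group keeps a private action and the numbers $|G_j|-1$ of the pooled groups sum to $d$.

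This means pooling $G_0$ alone, or pooling exactly $G_1,\dots,G_f$. These two codebooks are disjoint and have size $r$, as required.

**4) The order $r_{\rm sm}$ for strictly convex potentials.** Here $k<\ell$ and $r=\min\{k,m-k\}$. Choose sets $X,Y$ of $k$ actions with $|X\cup Y|=k+r$. In $\mathbb R^{X\cup Y}$, let $D_0$ be the span of the indicator vectors $\mathbf 1_X$ and $\mathbf 1_Y$.

There is a subspace $D\supseteq D_0$ of dimension $r$ such that
$$D\cap\mathbb R^Z=D_0\cap\mathbb R^Z\quad\text{for every }Z\subset X\cup Y\text{ with }|Z|=k.\tag{10}$$
To construct it, start from $D=D_0$. While $\dim D<r$, the finitely many subspaces $D+\mathbb R^Z$ are proper. Adjoin a vector outside their union. This leaves each intersection in (10) unchanged.

Since $k\le\ell-1$, there is a linear map $\Lambda$ from $\mathbb R^{X\cup Y}$ into $\{z\in\mathbb R^S:\sum_sz(s)=0\}$ with kernel $D$. Scale it so that all the points $\mu_a=\bar p+\Lambda e_a$ have positive coordinates.

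Let $q_a$ be a subgradient of $\varphi$ at $\mu_a$. By homogeneity and strict convexity, $\langle q_a,x\rangle\le\varphi(x)$ for $x\ge0$, with equality exactly on the ray through $\mu_a$. Give every action outside $X\cup Y$ the payoff $q_{a_0}-\mathbf 1$, for a fixed $a_0\in X$.

Then $W(B)\le\varphi(\bar p)$. Equality holds if and only if $\bar p=\sum_at_a\mu_a$ for some $t\ge0$ supported in $B\cap(X\cup Y)$. This equation says that $\sum_at_a=1$ and $t\in D$. It has the solutions $\mathbf 1_X/k$ and $\mathbf 1_Y/k$.

If $B$ is a codebook, (10) forces $t=\zeta\mathbf 1_X+\zeta'\mathbf 1_Y$. The coordinates in $X\setminus Y$ and $Y\setminus X$ show that $\zeta,\zeta'\ge0$. They cannot both be positive, because the support of $t$ has at most $k$ elements. So $X$ and $Y$ are the only optimal codebooks, and Step 2 applies.

**5) The order $r_{\rm cv}$ for the norm potential.** Put $\rho=1/(r-1)$. Since $r\le\ell$, there are unit vectors $v_1,\dots,v_r\in\mathbb R^S$ with coordinate sum zero, $\sum_jv_j=0$, and $\langle v_j,v_{j'}\rangle=-\rho$ for $j\ne j'$. They are the vertices of a regular simplex. Choose $\eta>0$ so small that
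$$(1+\eta)^2-(1+2\eta)\rho^2\le1.$$
Let $q_j=(1+\eta)v_j$ for $j=1,\dots,r$. All other actions pay zero, and there is at least one of them because $r\le m-1$. Use a state-independent rule and always play one such action. Then $J=0$ and (LA1) holds.

A codebook in $\mathcal N_{r-1}(B)$ omits some action $j_0\in\{1,\dots,r\}$. Put $u=-\rho v_{j_0}$. Then $\|u\|_2\le1$, and for $j\ne j_0$,
$$\|q_j-u\|_2^2=(1+\eta)^2-(1+2\eta)\rho^2\le1.$$
Any $v$ with coordinate sum zero and $\|v\|_2\le1$ satisfies $\langle v,\mu\rangle=\langle v,\mu-\bar p\rangle\le\varphi(\mu)$ on $\Delta(S)$. So $u$ is a multiplier for the codebook, and $\varphi(\bar p)+\langle u,\bar p\rangle=0=J$. Thus the profile is locally admissible of order $r-1$.

Since $r\le k$, the set $\{1,\dots,r\}$ is a codebook. For small $\epsilon>0$, the family $x_j=(\bar p+\epsilon v_j)/r$ is feasible in (4) and has value $\eta\epsilon>0$. The profile is therefore not a PPME. ∎

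### E. Proof of Theorem 2

**1) Part (i).** For a fixed profile, $J$ and $q$ are linear in $R$. At each history, (LA1) has at most $k_im_i^2$ inequalities. Condition (LA2) involves at most $(k_im_i)^{r_i}$ policies, with at most $k_i\ell+1$ inequalities for each. Apply Theorem 1(i).

**2) The construction.** We use the conventions of Appendix D, Step 3. The core has $k_0=2\nu+1$ and the following parts.

- Each vertex $v$ has two states and two actions, in both cases named $v^0$ and $v^1$. Action $v^b$ has loss $0$ in state $v^b$ and loss $1$ in state $v^{1-b}$.
- Each edge has one state, in which the action $v^0$ of either endpoint has loss $0$.
- A further group has $\nu+1$ states. Each has a private action of loss $0$. The group has a pooling action with loss $\nu/(\nu+1)$ in each of its states.

The core has $k_0+\nu+e$ states and $k_0+\nu+1$ actions. So (9) holds and we may pad it.

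A covering codebook contains at least one action of every vertex. Let $j$ be the number of vertices for which it contains exactly one.

If it omits the pooling action, it contains all $\nu+1$ private actions, so $j=\nu$. The set $I$ of vertices represented by $v^1$ must be independent, since every edge is covered. Each independent set arises in this way. Call this codebook $Y_I$. Its loss is $\nu$.

If it contains the pooling action and $t$ private actions, the size limit gives $j\ge t$. Its loss is
$$j+(\nu+1-t)\frac{\nu}{\nu+1}=\nu+(j-t)+\frac t{\nu+1}.$$
For $j=t=0$ we obtain a codebook $X$ of loss $\nu$. Every codebook other than $X$ and the $Y_I$ has loss at least $\nu+1/(\nu+1)$.

Let $\sigma$ use a pure policy with range $X$ and a fixed rule that sends each state to a best action in $X$. Now perturb the losses using $(w,z)\in\mathbb R^\nu\times\mathbb R$. Action $v^1$ has loss $1-w_v$ in state $v^0$, and the pooling action has loss $(\nu-z)/(\nu+1)$ in each state of its group.

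The loss of every codebook changes by at most $\|(w,z)\|_1$. Suppose that this norm is at most $1/(3\nu+3)$. Then $\sigma$ and $X$ have loss $\nu-z$, and $Y_I$ has loss $\nu-\sum_{v\in I}w_v$. Every other codebook is worse than $X$. Hence, in this neighborhood of the origin,
$$\sigma\text{ is a PPME}\iff(w,z)\in\mathcal C:=\Big\{(w,z):z\ge\sum_{v\in I}w_v\text{ for every independent }I\Big\}.\tag{11}$$

**3) Part (ii).** The payoffs are affine in $(w,z)$. A certificate of size $M$ thus gives a polyhedron $Q$, with $M$ inequalities, whose projection agrees with the cone $\mathcal C$ near the origin.

Take a point $y_0\in Q$ that projects to the origin. The cone generated by $Q-y_0$ projects onto $\mathcal C$. It is described by the homogeneous parts of the equations and of the inequalities active at $y_0$. So
$$\mathcal C=\{\xi:\ E\xi+Fy\ge0,\ E'\xi+F'y=0\text{ for some }y\},$$
where $E$ has at most $M$ rows. By Farkas' lemma, the dual cone is
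$$\mathcal C^*=\{E^\top\lambda+E'^\top\lambda':\ \lambda\ge0,\ F^\top\lambda+F'^\top\lambda'=0\}.$$
This description has at most $M$ inequalities.

By (11), $\mathcal C^*$ is generated by the vectors $(-\mathbf 1_I,1)$. Its section $\{x:(-x,1)\in\mathcal C^*\}$ is therefore the convex hull of the vectors $\mathbf 1_I$. It follows that $M\ge\operatorname{xc}(\mathcal G)$.

If $r=r_{\rm sa}\ge2$, then $k\ge r$, $m-k\ge r$ and $\ell-k\ge(r-1)/2$. A graph of maximum degree $\Delta\ge1$ meets the size conditions whenever $\nu\le(r-1)/(\Delta+2)$. The graphs of [17] now give the bound $2^{\Omega(r/\log r)}$.

**4) Part (iii).** The values $J$ solve a linear system. By Lemmas 1 and 2, a profile that is not a PPME has a witness consisting of an agent, a history and a codebook $B$ with $W(B)>J$. This can be checked in polynomial time.

For hardness, take a graph and an integer $K$ with $1\le K\le\nu$. Put $w_v=\eta$ and $z=(K-1)\eta$, where $\eta=1/(6\nu(\nu+1))$. By (11), $\sigma$ is a PPME exactly when the graph has no independent set of size $K$. ∎
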